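# One Binomial Identity as a Path to Monomial Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The GF(2) reconstruction benchmark of Koplow and Galanti depends on a recovery theorem: a solver that knows the prefix of a circuit can find the next monomial by intersecting the positive examples. We prove this theorem, with the same hypotheses and the same bound, from one binomial identity. The original proof determines the conditional law of a positive example and then the joint law of the randomly selected positive subsample. Ours needs neither, because it works only with the original independent examples. The identity also yields the accompanying sample-size guarantee with half the failure probability, and shows that the theorem's failure bound is sharp to within a factor of two.

## 1 Introduction

In the *Diligent Learner* framework, test-time search is efficient when a model keeps a constant chance of proposing a good next step [Shalev-Shwartz and Shashua, 2025]. Koplow and Galanti [2026] measure this chance by asking a model to reconstruct a Boolean polynomial one term at a time. A low score is informative only if the steps can be solved. Their only theorem, Theorem C.1, provides that assurance. It bounds the failure probability of a polynomial-time decoder in terms of the number $T$ of positive examples.

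Their proof is already elementary. Most of it is spent describing the positive examples, which form a subsample whose size and position depend on the data. This suggests a question: *can we obtain the bound for every value of $T$ without finding the distribution of that subsample?*

We show that we can. The event "there are $t$ positive examples, and all of them contain the set $B$" has a binomial probability whenever $B$ contains the true support. Taking $B$ to be the true support gives the law of $T$. Adding one coordinate to $B$ gives each way of failing. The theorem compares these two values of one formula.

## 2 Related Work

**The recovery theorem.** The model, the decoder and the statement are due to Koplow and Galanti [2026]. We keep two steps of their proof: the intersection always contains the true support, and failure is bounded by a sum over the other coordinates. A later version of their paper lists the recovery guarantee as Theorem D.1 [Koplow et al., 2026]. Our comparison is with the February proof; we have not examined the later appendix.

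**Learning conjunctions.** Intersecting positive examples is the elimination algorithm of Valiant [1984]. Reischuk and Zeugmann [1999] analyze its average behavior when the input bits are independent. The bits of a fixed-weight example are dependent.

**Group testing and coupon collecting.** If the zeros of an example are viewed as a pool, positive examples become negative tests, and the decoder becomes the COMP algorithm of group testing. The closest precedent for our argument is the proof of Theorem 4 in Chan et al. [2011]. For Bernoulli pools, it multiplies over all tests the probability that a test fails to eliminate a given item. Tran and Bui [2025] record a bound of the same form for pools of fixed size. These bounds average over $T$, so they do not give the conditional statement needed here. Our identity is this per-item calculation with the value of $T$ retained.

Sorting independent tests into types and counting them is also standard [Aldridge et al., 2014]. For fixed $T$, the surviving coordinates are the missing coupons in the collector's problem with group drawings [Stadje, 1990], whose moments are well known; see, for example, Betken and Thäle [2022]. Our contribution is the shorter route to the recovery theorem, and we claim no new general technique. The proofs below do not rely on any of these results.

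## 3 Background

**The reconstruction step.** An instance consists of supports $S_1,\dots,S_n\subseteq[p]$, each of size $d-1$. On address bits $a\in\{0,1\}^n$ and a payload $v\in\{0,1\}^p$, it computes

$$f(a,v)=\bigoplus_{j=1}^n a_jM_j(v),\qquad M_j(v):=\prod_{i\in S_j}v_i .$$

At step $g$, the solver knows $S_1,\dots,S_g$ and must find $S_{g+1}$. It receives $K$ examples $(a^{(k)},v^{(k)})$ with labels $y^{(k)}=f(a^{(k)},v^{(k)})$. In each example, address bit $g+1$ is one and all later address bits are zero.

**Removing the prefix.** Cancelling the known terms leaves the residuals

$$r^{(k)}:=y^{(k)}\oplus\bigoplus_{j=1}^g a^{(k)}_jM_j(v^{(k)})=M_{g+1}(v^{(k)}). \tag{1}$$

Example $k$ is *positive* if $r^{(k)}=1$.

## 4 Theory

### 4.1 Problem formulation

**Payloads.** Fix an instance and a step, and write $S:=S_{g+1}$ and $s:=d-1$. The sets $V_k:=\operatorname{supp}(v^{(k)})$ are independent uniform $w$-subsets of $[p]$, where $s\le w\le p$. (The source writes $w^\star$ for $w$.) Put

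$$m:=p-s,\qquad \alpha:=\frac{w-s}{p-s},\qquad \rho:=\Pr[M_{g+1}(v)=1]=\Pr[S\subseteq V_1].$$

We assume $p>s$, as the original bound requires, and use the convention $0^0=1$.

**The decoder.** By (1), example $k$ is positive exactly when $S\subseteq V_k$. Let $T$ be the number of positive examples, and let

$$\widehat S:=\bigcap_{k\,:\,S\subseteq V_k}V_k, \tag{2}$$

with $\widehat S=[p]$ if $T=0$. The decoder returns $\widehat S$ if $T\ge1$ and $|\widehat S|=s$, and otherwise reports failure. It therefore succeeds exactly when $\widehat S=S$. Computing (1) and (2) takes $O(K(gd+p))$ operations.

### 4.2 Polynomial-time recovery

The original statement conditions on $T\ge1$ and gives a bound that depends on $T$. As in the original proof, this means a bound for each value of $T$.

**Theorem 4.1** (Recovery from fixed-weight payloads; Theorem C.1 of Koplow and Galanti)**.** *We have $\Pr[T=0]=(1-\rho)^K$. For every $t\geq 1$ with $\Pr[T=t]>0$,*

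$$\Pr\big[\widehat S=S \,\big|\, T=t\big]\;\ge\;1-\min\{1,\;m\alpha^t\}. \tag{3}$$

*Proof.* Each $V_k$ contains $\binom wb$ of the $\binom pb$ sets of size $b$, so by symmetry it contains a given one with probability $\rho_b:=\binom wb/\binom pb$. In particular, $\rho_s=\rho$ and $\rho_{s+1}=\alpha\rho$.

For $S\subseteq B\subseteq[p]$, the event $\{T=t,\ B\subseteq\widehat S\}$ says that $t$ of the independent sets $V_k$ contain $B$ and the other $K-t$ do not even contain $S$. Hence, for $0\le t\le K$,

$$\Pr\big[T=t,\ B\subseteq\widehat S\,\big]=\binom Kt\,\rho_{|B|}^{\,t}\,(1-\rho)^{K-t}. \tag{4}$$

Since $S\subseteq\widehat S$ always holds, taking $B=S$ gives $\Pr[T=t]$, and $t=0$ is the first claim. Failure means that $\widehat S$ contains one of the $m$ sets $B=S\cup\{i\}$ with $i\notin S$. For each of them, (4) equals $\alpha^t\Pr[T=t]$. Summing over $i$ and dividing by $\Pr[T=t]$ gives (3). □

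### 4.3 Further guarantees

The proof of the theorem is complete. We now derive two consequences of (4). The first contains Corollary C.2 of Koplow and Galanti [2026], with $\delta/2$ in place of its failure probability $\delta$. Logarithms are natural.

**Corollary 4.2** (Sample size)**.**

*(i) For every $K$, we have $\Pr[\widehat S\ne S]\le m\,(1-\rho+\alpha\rho)^K$.*

*(ii) Let $\alpha<1$ and $\delta\in(0,1)$. Put $T_0:=\lceil\log(2m/\delta)/\log(1/\alpha)\rceil$ if $\alpha>0$, and $T_0:=1$ if $\alpha=0$. If $K\rho\ge\max\{2T_0,\,8\log(2/\delta)\}$, then $\Pr[\widehat S\ne S]\le\delta/2$.*

*Proof.* The bound (3) is trivial at $t=0$, so $\Pr[\widehat S\ne S]\le\mathbb E\min\{1,m\alpha^T\}$. By (4) with $B=S$ and the binomial theorem,

$$\mathbb E\,z^T=(1-\rho+z\rho)^K\le e^{-K\rho(1-z)}\qquad(0\le z\le1). \tag{5}$$

Taking $z=\alpha$ proves (i).

For (ii), the definition of $T_0$ gives $m\alpha^{T_0}\le\delta/2$. Suppose first that $\alpha\ge1/e$. The inequality $\log(1/\alpha)\le2(1-\alpha)$ holds at both ends of $[1/e,1]$, and hence throughout by convexity. So (5) gives

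$$\Pr[\widehat S\ne S]\le m\,e^{-2T_0(1-\alpha)}\le m\alpha^{T_0}\le\delta/2 .$$

If $\alpha<1/e$, we use the standard exponential-moment method. We have $\min\{1,m\alpha^t\}\le e^{T_0-t}$ for all $t\geq0$: for $t\le T_0$ the right side is at least one, and for $t>T_0$ we have $m\alpha^t\le\alpha^{t-T_0}$. Applying (5) at $z=1/e$, and using $T_0\le K\rho/2$ and $1/e<3/8$, we get

$$\Pr[\widehat S\ne S]\le e^{T_0-K\rho(1-1/e)}\le e^{-K\rho/8}\le\delta/2 . \qquad\square$$

**Benchmark parameters.** For $p=12$ and $d=4$, the weight that brings $\rho$ closest to $1/2$ is $w=10$. Then $m=9$, $\rho=6/11$ and $\alpha=7/9$. With $K=64$ independent examples, part (i) bounds the failure probability by $9(29/33)^{64}<0.0024$ at every depth.

**Sharpness.** Adding two coordinates to $S$ in (4) shows that the sum over $i$ loses at most a factor of two. The proof is in Appendix A.

**Lemma 4.3** (Matching lower bound)**.** *Let $t\ge1$ with $\Pr[T=t]>0$, and put $\mu:=m\alpha^t$. Then*

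$$\Pr\big[\widehat S\ne S\,\big|\, T=t\big]\ge\frac{\mu}{1+\mu}\ge\tfrac12\min\{1,\mu\}.$$

## 5 Discussion

Both proofs use the containment $S\subseteq\widehat S$, a one-example calculation that produces $\alpha$, and a union bound. The original proof also has four steps that ours does not:

1. It identifies the distribution of a payload conditioned on being positive.
2. It conditions on the random set of positive indices and uses the fact that the selected payloads remain independent, each with that distribution.
3. It passes from conditioning on this index set to conditioning on its size.
4. It computes $\Pr[T=0]$ separately.

Identity (4) replaces all four. It does not depend on them, since it only multiplies probabilities of events about the original independent examples. Conditioning enters once, in the final division by $\Pr[T=t]$.

The saving is modest in absolute terms, because the original proof was short. Its effect is that the conditional theorem becomes as direct as the unconditional COMP bound. One formula, evaluated on sets of sizes $s$, $s+1$ and $s+2$, gives the law of $T$, the failure bound and its sharpness.

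## Impact Statement

This note simplifies the proof of an existing guarantee. It changes neither the benchmark nor the decoder, and makes no claim about the abilities of language models.

## A Proofs

**Lemma 4.3** (Matching lower bound)**.** *Let $t\ge1$ with $\Pr[T=t]>0$, and put $\mu:=m\alpha^t$. Then*

$$\Pr\big[\widehat S\ne S\,\big|\, T=t\big]\ge\frac{\mu}{1+\mu}\ge\tfrac12\min\{1,\mu\}.$$

*Proof.* We may assume $\mu>0$. Let $X:=|\widehat S\setminus S|$, so that failure is the event $X>0$. Identity (4) with $|B|=s+1$ gives $\mathbb E[X\mid T=t]=\mu$.

If $w\le s+1$, then $X\le1$ on the event $T=t$, so $X(X-1)=0$. Otherwise $m\ge2$ and $\rho_{s+2}/\rho_{s+1}=(w-s-1)/(m-1)\le\alpha$. Identity (4) with $|B|=s+2$ then gives

$$\mathbb E[X(X-1)\mid T=t]=m(m-1)\,(\rho_{s+2}/\rho)^t\le\mu^2 .$$

In both cases $\mathbb E[X^2\mid T=t]\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,

$$\mu^2\le(\mu+\mu^2)\,\Pr[X>0\mid T=t],$$

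which is the first inequality. The second follows from $1+\mu\le2\max\{1,\mu\}$. □
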